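\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof that Stochastic Gradient Descent\\
Learns Nonlinear State Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oymak proved that stochastic gradient descent (SGD) recovers the weights of a stable system $h_{t+1}=\phi(Ah_t+Bu_t)$ from one trajectory, when the inputs are Gaussian and the slope of $\phi$ is bounded below. We give a self-contained proof of this theorem in about two pages. The key observation is that every linear functional of $(h_t,u_t)$ increases at a guaranteed rate when the last two inputs move in a suitable fixed direction. The probabilistic part of the proof then needs only a scalar Gaussian integral and the inequalities of Cauchy--Schwarz, Jensen and Markov. The argument also gives more: the trajectory length is logarithmic rather than quadratic in the condition number and has no mixing-time factor, and the iteration count improves by a factor of the state dimension.
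\end{abstract}

\section{Introduction}
Recurrent neural networks process a sequence by carrying a state from one time step to the next. In the most basic architecture, the state $h_t\in\R^n$ responds to the input $u_t\in\R^p$ according to
\begin{equation}\label{state}
h_{t+1}=\phi(Ah_t+Bu_t),
\end{equation}
where $\phi$ is a known activation and $A,B$ are unknown weights. The main theorem of Oymak \cite[Theorem 3.3]{oymak} says that SGD with a constant step size finds these weights at a linear rate from a single trajectory of length roughly $n+p$.

The hard part is to show that the dependent samples $(h_t,u_t)$ excite every direction of $\R^{n+p}$. The proof in \cite{oymak} controls the state by Gaussian concentration for Lipschitz functions, splits the trajectory into sub-trajectories, and truncates the memory of the system to make the samples in each of them independent. It then bounds their empirical covariance by chaining, undoes the truncation by a perturbation argument, and merges the pieces. We show that none of these steps is needed.

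\medskip
\noindent\textbf{Contributions:} We prove the theorem under its original hypotheses, with its sample size, step size, rate and success probability (Corollary \ref{cor}). It follows from a stronger statement (Theorem \ref{main}) whose proof consists of four short lemmas and quotes no outside result. The idea specific to \eqref{state} is the monotone direction in Lemma \ref{lower}. It lets us treat a Gaussian input \emph{inside} the nonlinearity as easily as Gaussian noise added to a linear system. We have not seen it used for this model. The other lemmas are short forms of known arguments, credited below.

\subsection{Related Work}
\noindent\textbf{Nonlinear state equations:} Besides \cite{oymak}, the closest work is that of Bahmani and Romberg \cite{br}, who estimate the weights by convex programming and allow heavier-tailed inputs. They also restart the system to obtain independent samples, and they need a nearly linear activation. Sattar and Oymak \cite{so} extend the truncation method to general noisy systems. Foster, Rakhlin and Sarkar \cite{frs} and Jain et al.\ \cite{jknn} use martingale methods for $h_{t+1}=\phi(Ah_t)+\varepsilon_t$, where the excitation is added outside the activation. Exponential moments of the state, as in Lemma \ref{upper}, are also used in \cite{jknn}.

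\smallskip
\noindent\textbf{Smallest eigenvalues:} Simchowitz et al.\ \cite{smtjr} showed for linear systems that conditional anti-concentration can replace mixing. Ziemann \cite{ziemann} gave an elementary version for causal Gaussian processes by iterating a conditional Laplace transform, and we iterate ours in the same way. To pass from one direction to all directions we use the PAC-Bayesian smoothing idea of Oliveira \cite{oliveira}, which builds on Audibert and Catoni \cite{ac}. Mourtada \cite{mourtada} implemented it with spherical caps, and Tu, Frostig and Soltanolkotabi \cite{tfs} applied his argument to trajectories. Lemma \ref{average} is this idea written as a comparison of two volumes.

\smallskip
\noindent\textbf{Convergence of SGD:} Lemma \ref{sgd} takes from \cite{oymak} the linearization of the update by a secant slope. It then bounds the step as in the analysis of the randomized Kaczmarz method \cite{sv,nsw}, so that no bound on the largest eigenvalue of the empirical covariance is required.

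\section{Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The smallest singular value and eigenvalue are $s_{\min}$ and $\lambda_{\min}$. Logarithms are natural, and $d=n+p$.

\medskip
\noindent\textbf{Setup:} The system \eqref{state} has weights $A\in\R^{n\times n}$ and $B\in\R^{n\times p}$, and $\phi:\R\to\R$ acts on each coordinate. The learner sees $(h_t,u_t,h_{t+1})$ for $1\le t\le N$.

\medskip
\noindent\textbf{Approach:} We analyze Algorithm 1 of \cite{oymak} without change. For a scaling $\mu>0$, put
\[
x_t=\begin{bmatrix}\mu h_t\\ u_t\end{bmatrix}\in\R^d,\qquad
\Theta_\star=[\,\mu^{-1}A\ \ B\,],\qquad
\Lc_t(\Theta)=\tfrac12\|h_{t+1}-\phi(\Theta x_t)\|^2,
\]
so that $h_{t+1}=\phi(\Theta_\star x_t)$. From an initial matrix $\Theta_0$, SGD with step size $\eta$ computes
\begin{equation}\label{update}
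\Theta_{\tau}=\Theta_{\tau-1}-\eta\nabla\Lc_{\gamma_\tau}(\Theta_{\tau-1}),\qquad \tau\ge1.
\end{equation}
The indices $\gamma_\tau$ are uniform on $\{1,\dots,N\}$ and independent of each other and of the data. We write $\E_\gamma$ for the expectation over these indices alone.

\section{Main Results}
\subsection{Preliminaries}
\begin{definition}[$\beta$-increasing activation]\label{act}
For $0<\beta\le1$, we call $\phi$ $\beta$-increasing if $\phi(0)=0$ and
\[
\beta(b-a)\le\phi(b)-\phi(a)\le b-a\qquad\text{whenever }a\le b.
\]
\end{definition}
This is the condition $\beta\le\phi'\le1$ of \cite{oymak}, written so as to allow kinks like that of the leaky ReLU. Where $\phi$ is not differentiable, \eqref{update} may use any fixed value in $[\beta,1]$ for $\phi'$.

For $\|A\|<1$ and $p\ge n$, the scale of the state and the condition number are defined as in \cite{oymak}:
\begin{equation}\label{rho}
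B_\infty=\frac{\|B\|}{\sqrt{1-\|A\|^2}},\qquad
\rho=\left(\frac{B_\infty}{\beta\, s_{\min}(B)}\right)^2\ge1.
\end{equation}
We take $B$ to have rank $n$, since otherwise $\rho$ is not finite and the theorems assert nothing.

\subsection{Learning from a Single Trajectory}
\begin{theorem}[Main result]\label{main}
In \eqref{state}, let $\phi$ be $\beta$-increasing, $\|A\|<1$, $p\ge n$ and $h_0=0$, and let $u_0,u_1,\dots$ be independent $\Nn(0,I_p)$ vectors. Take $\mu=1/B_\infty$ and
\begin{equation}\label{samples}
N\ge(300+32\log\rho)\,d.
\end{equation}
With probability at least $1-Ne^{-100d}-e^{-N/64}$ over the inputs,
\begin{equation}\label{rate}
\E_\gamma\|\Theta_\tau-\Theta_\star\|_F^2\le
\Big(1-\frac{\eta\beta^2}{2\rho}\Big)^{\tau}\|\Theta_0-\Theta_\star\|_F^2
\end{equation}
holds for all step sizes $0<\eta\le1/(500d)$, all $\Theta_0$ and all $\tau\ge0$.
\end{theorem}

One choice of $\eta$ gives the original theorem, with explicit values for its absolute constants.

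\begin{corollary}[Theorem 3.3 of \cite{oymak}]\label{cor}
Let the system and $\mu$ be as in Theorem \ref{main}, and let $C=300$, $c=1$, $c_0=1/500$. Take
\[
L=1-\frac{\log(cn\rho)}{\log\|A\|},\qquad
N\ge CL\rho^2(n+p),\qquad
\eta=c_0\frac{\beta^2}{\rho\, n(n+p)},
\]
with $L=1$ if $A=0$. With probability at least $1-4Ne^{-100n}-8Le^{-N/(64L\rho^2)}$, for all $\Theta_0$ and $\tau\ge0$,
\[
\E_\gamma\|\Theta_\tau-\Theta_\star\|_F^2\le
\Big(1-c_0\frac{\beta^4}{2\rho^2n(n+p)}\Big)^{\tau}\|\Theta_0-\Theta_\star\|_F^2.
\]
\end{corollary}

\noindent\textbf{Sample complexity:} Condition \eqref{samples} replaces the factor $L\rho^2$ by one of order $1+\log\rho$. Its dependence on $d$ is optimal, because fewer than $d$ vectors $x_t$ cannot span $\R^d$, and then $\Theta_\star$ is not the only matrix with zero loss.

\smallskip
\noindent\textbf{Computational complexity:} With $\eta=1/(500d)$, the expected squared error shrinks by a factor $\varepsilon$ in $O(\rho\beta^{-2}d\log\frac1\varepsilon)$ iterations, against $O(\rho^2\beta^{-4}nd\log\frac1\varepsilon)$ in Corollary \ref{cor}. Theorem 3.4 of \cite{oymak} removes the factor $n$ when $\phi$ is odd. That result is the case $\eta=c_0\beta^2/(\rho d)$ of \eqref{rate}, so oddness is unnecessary.

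\section{Main Ideas and Proof Strategy}
SGD needs two things from the data: no sample is too long, and no direction is missed.

\begin{lemma}[Deterministic convergence]\label{sgd}
Let $\phi$ be $\beta$-increasing and $\eta,\kappa>0$. If $\eta\|x_t\|^2\le1$ for $1\le t\le N$ and $\frac1N\sum_{t=1}^Nx_tx_t^T\succeq\kappa I_d$, then
\[
\E_\gamma\|\Theta_\tau-\Theta_\star\|_F^2\le(1-\eta\beta^2\kappa)^\tau\|\Theta_0-\Theta_\star\|_F^2 .
\]
\end{lemma}

For the remaining lemmas, the system and $\mu$ are as in Theorem \ref{main}, $N\ge1$ is arbitrary, and
\[
S=\frac{\rho}{N}\sum_{t=1}^Nx_tx_t^T .
\]
The upper bound on the slope of $\phi$, together with stability, shows that $x_t$ is no longer than a standard Gaussian vector in the following sense.

\begin{lemma}[Length of a sample]\label{upper}
For every $t$, $\E e^{\|x_t\|^2/4}\le2^{d/2}$.
\end{lemma}

The lower bound on the slope provides the excitation. If the argument of $\phi$ moves in the direction $v_1\in\R^n$, every term of $\ip{v_1}{\phi(\cdot)}$ is nondecreasing, so there is no cancellation. Since $B$ is onto, the input can produce this motion whatever the current state is. After conditioning, $\ip{v}{x_t}$ is therefore a steep increasing function of one Gaussian variable, and such a function is rarely near zero.

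\begin{lemma}[Excitation in one direction]\label{lower}
For every $v\in\R^d$, $\E e^{-Nv^TSv/4}\le(1+\|v\|^2)^{-N/4}$.
\end{lemma}

Finally we integrate this inequality over $v$. If $S$ has a small eigenvalue and a moderate trace, then $v^TSv$ is small on average over a ball around the eigenvector, and this ball alone makes the integral improbably large. The radius of the ball does not depend on $d$, which is why no factor $\log d$ enters \eqref{samples}.

\begin{lemma}[Excitation in all directions]\label{average}
$\Pro\big(\lambda_{\min}(S)\le\frac12\ \text{and}\ \tr S\le500\rho d\big)\le(101\sqrt\rho)^d\,e^{-N/32}$.
\end{lemma}

Appendices \ref{app-sgd}--\ref{app-data} prove the four lemmas, and Appendix \ref{app-main} combines them.

\section{Conclusions}
To learn \eqref{state} from one trajectory, there is no need to wait for the system to forget its past. The last two inputs already excite every direction, and stability serves only to bound the length of the samples. We have not treated two other statements of \cite{oymak}: the intermediate Theorem 4.2 under abstract moment assumptions, which our route bypasses, and Theorem 5.1 on multiple trajectories. The method leaves two natural questions.
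\begin{itemize}
\item \textbf{Fewer inputs than states:} The monotone direction uses a right inverse of $B$. Is there a substitute over several time steps when $p<n$?
\item \textbf{Flat activations:} For the ReLU, the function in Lemma \ref{lower} is still monotone but may be constant on a half-line. Which conditions on the system make up for this?
\end{itemize}

\appendix

\section{Deterministic Convergence of SGD}\label{app-sgd}
\begin{proof}[Proof of Lemma \ref{sgd}]
Let $\theta$ and $\theta_\star$ be corresponding rows of $\Theta_{\tau-1}$ and $\Theta_\star$, and put $w=\theta-\theta_\star$. A step on the sample $x$ replaces $w$ by
\[
w^+=w-\eta\,\phi'(\ip{\theta}{x})\big(\phi(\ip{\theta}{x})-\phi(\ip{\theta_\star}{x})\big)x
=w-\eta k\ip{w}{x}x .
\]
Here $k\in[\beta^2,1]$, being a derivative of $\phi$ times a secant slope (take $k=1$ if $\ip{w}{x}=0$). As $\eta k\|x\|^2\le1$,
\[
\|w^+\|^2=\|w\|^2-\eta k\big(2-\eta k\|x\|^2\big)\ip{w}{x}^2\le\|w\|^2-\eta\beta^2\ip{w}{x}^2 .
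\]
The average of the right side over $x=x_1,\dots,x_N$ is at most $(1-\eta\beta^2\kappa)\|w\|^2$. Sum over the rows and iterate.
\end{proof}

\section{Properties of the State Equation}\label{app-state}
Both proofs in this section use one integral, obtained by completing the square. For $g\sim\Nn(0,1)$ and real $m,\sigma,\lambda$ with $\lambda\sigma^2<1$,
\begin{equation}\label{gauss}
\E e^{\lambda(m+\sigma g)^2/2}=(1-\lambda\sigma^2)^{-1/2}\exp\Big(\frac{\lambda m^2}{2(1-\lambda\sigma^2)}\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{upper}]
Put $z_t=\mu h_t$. We show by induction on $t$ that
\begin{equation}\label{induct}
\E e^{\lambda\|z_t\|^2/2}\le(1-\lambda)^{-n/2}\qquad\text{for all }\lambda\in[0,1).
\end{equation}
This holds for $z_0=0$. Since $|\phi(a)|\le|a|$, we have $\|z_{t+1}\|\le\|Az_t+\mu Bu_t\|$. The centered Gaussian vector $\mu Bu_t$ is independent of $z_t$. In an orthonormal eigenbasis of $BB^T$, its coordinates are independent with variances at most $\sigma^2:=\mu^2\|B\|^2=1-\|A\|^2$. For $\lambda\ge0$ the right side of \eqref{gauss} is nondecreasing in $\sigma^2$, so applying it to each coordinate gives
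\[
\E\big[e^{\lambda\|z_{t+1}\|^2/2}\,\big|\,z_t\big]\le(1-\lambda\sigma^2)^{-n/2}\,e^{\lambda'\|z_t\|^2/2},
\qquad \lambda'=\frac{\lambda\|A\|^2}{1-\lambda\sigma^2}.
\]
Now $(1-\lambda\sigma^2)(1-\lambda')=1-\lambda$. Hence $\lambda'\in[0,1)$, and \eqref{induct} for $(t,\lambda')$ yields \eqref{induct} for $(t+1,\lambda)$.

Taking $\lambda=1/2$ and using the independence of $z_t$ and $u_t$, we get $\E e^{\|x_t\|^2/4}\le2^{n/2}\,2^{p/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
We may assume $v=(v_1,v_2)\in\R^n\times\R^p$ is nonzero. Let $\Fc_t$ be the $\sigma$-field generated by $u_0,\dots,u_t$, with $\Fc_{-1}$ trivial, and put $Y_t=e^{-\rho\ip{v}{x_t}^2/2}$.

\smallskip
\noindent\textbf{i) A monotone direction:} Fix $t\ge1$ and condition on $\Fc_{t-2}$. This fixes $h_{t-1}$ and leaves $\xi=(u_{t-1},u_t)$ standard Gaussian in $\R^{2p}$. We have $\ip{v}{x_t}=F(\xi)$, where
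\[
F(a,b)=\mu\ip{v_1}{\phi(Ah_{t-1}+Ba)}+\ip{v_2}{b}.
\]
Let $B^\dagger=B^T(BB^T)^{-1}$, so that $BB^\dagger=I_n$ and $\|B^\dagger\|=1/s_{\min}(B)$. By \eqref{rho}, the vector
\[
q=\Big(\frac{B^\dagger v_1}{\mu\beta},\ v_2\Big)\qquad\text{satisfies}\qquad 0<\|q\|\le\sqrt\rho\,\|v\|.
\]
Adding $sq$ to $(a,b)$, with $s\ge0$, adds $sv_1/(\mu\beta)$ to the argument of $\phi$. By Definition \ref{act}, the $i$th term of $\mu\ip{v_1}{\phi(\cdot)}$ then grows by at least $sv_{1,i}^2$, whatever the sign of $v_{1,i}$. Thus
\begin{equation}\label{mono}
F(y+sq)-F(y)\ge s\|v\|^2\qquad\text{for all }y\in\R^{2p},\ s\ge0.
\end{equation}

\noindent\textbf{ii) One sample:} Write $\xi=\xi_\perp+g\,q/\|q\|$ with $\xi_\perp$ orthogonal to $q$. Then $g\sim\Nn(0,1)$ is independent of $\xi_\perp$, and we condition on $\xi_\perp$ as well. By \eqref{mono}, all secant slopes of the continuous function $f(s)=\sqrt\rho\,F(\xi_\perp+sq/\|q\|)$ are at least $\sqrt\rho\,\|v\|^2/\|q\|\ge\|v\|$. So $f$ has a zero $s_0$, and $|f(g)|\ge\|v\|\,|g-s_0|$. Since $Y_t=e^{-f(g)^2/2}$, formula \eqref{gauss} with $\lambda=-1$ and $\sigma=\|v\|$ bounds its conditional mean by $(1+\|v\|^2)^{-1/2}$, for any value of $s_0$. Averaging over $\xi_\perp$,
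\begin{equation}\label{one}
\E[Y_t\mid\Fc_{t-2}]\le(1+\|v\|^2)^{-1/2}.
\end{equation}

\noindent\textbf{iii) All samples:} The variables $Y_{t-2},Y_{t-4},\dots$ are $\Fc_{t-2}$-measurable. In a product over times of one parity, we can therefore apply \eqref{one} to each factor in turn, starting from the last. By Cauchy--Schwarz,
\[
\E e^{-Nv^TSv/4}=\E\prod_{t=1}^NY_t^{1/2}
\le\Big(\E\prod_{t\text{ odd}}Y_t\Big)^{1/2}\Big(\E\prod_{t\text{ even}}Y_t\Big)^{1/2}
\le(1+\|v\|^2)^{-N/4}.\qedhere
\]
\end{proof}

\section{Properties of the Data Matrix}\label{app-data}
\begin{proof}[Proof of Lemma \ref{average}]
Let $\omega$ be the volume of the unit ball of $\R^d$, and define
\[
Z=\frac1\omega\int_{0.99\le\|v\|\le1.01}e^{-Nv^TSv/4}\,\mathrm{d}v .
\]
Since $\log(1+0.99^2)>0.68$, Lemma \ref{lower} gives $\E Z\le1.01^d\,e^{-0.68N/4}$.

Consider an outcome with $\lambda_{\min}(S)\le\frac12$ and $\tr S\le500\rho d$. Let $w$ be a unit eigenvector for $\lambda_{\min}(S)$, let $r=1/(100\sqrt\rho)$, and let $V$ be uniform in the ball of radius $r$ around $w$. By symmetry, $V$ has mean $w$ and covariance at most $(r^2/d)I_d$. Therefore
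\[
\E_V[V^TSV]\le w^TSw+\frac{r^2}{d}\tr S\le0.5+0.05 .
\]
This ball has volume $\omega r^d$ and lies in the domain of integration, because $r\le0.01$. By Jensen's inequality,
\[
Z\ge r^d\,\E_V e^{-NV^TSV/4}\ge r^d\,e^{-0.55N/4}.
\]
By Markov's inequality, such outcomes have probability at most $(1.01/r)^de^{-0.13N/4}\le(101\sqrt\rho)^de^{-N/32}$.
\end{proof}

\section{Proofs of Main Results}\label{app-main}
\subsection{Proof of Theorem \ref{main}}
By Lemma \ref{upper} and Markov's inequality, $\Pro(\|x_t\|^2>500d)\le2^{d/2}e^{-125d}\le e^{-100d}$. So, outside an event of probability at most $Ne^{-100d}$, we have $\|x_t\|^2\le500d$ for $1\le t\le N$, and hence $\tr S\le500\rho d$.

Since $64\log101<300$, condition \eqref{samples} gives $(101\sqrt\rho)^d\le e^{N/64}$. By Lemma \ref{average}, outside a further event of probability at most $e^{-N/64}$ we also have $\lambda_{\min}(S)>\frac12$. Lemma \ref{sgd} then applies with $\kappa=1/(2\rho)$ and any $0<\eta\le1/(500d)$, and gives \eqref{rate}.\qed

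\subsection{Proof of Corollary \ref{cor}}
We have $L\ge1$, $\rho\ge1$ and $\beta\le1$. Hence $300L\rho^2\ge300+32\log\rho$ and $\eta\le1/(500d)$, so Theorem \ref{main} applies. Its failure probability is at most $4Ne^{-100n}+8Le^{-N/(64L\rho^2)}$, and substituting the value of $\eta$ in \eqref{rate} gives exactly the stated rate.\qed

\end{document}
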